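# The Price of Rarely Observed Actions in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Action-Triggered Sporadically Traceable MDP (ATST-MDP), action $a$ reveals the next state with probability $\beta_a$. For linear ATST-MDPs, Ryabchenko and Mou obtain $\sqrt K$ regret over $K$ episodes for every $\beta$, after estimating a feature map from about $K^2$ fully observed exploratory transitions. We ask which observation probabilities a learner pays for when it has fewer such transitions, or none. Only the *second smallest* one, $\beta_\star$, matters. Without exploratory data, the minimax regret is $\sqrt K+\min\{K,1/\beta_\star\}$, up to factors polynomial in the dimension, the number of actions, the horizon and $\log K$. Thus one action may be completely blind, and rare observations cost only an additive term. With $N$ exploratory transitions, this term can be divided by any power $N^m$ at the price of a polynomial of degree $O(m)$, and this trade-off is necessary. In particular, $K^\delta$ transitions give $\sqrt K$ regret for every $\beta$ and every $\delta>0$, and the optimal degree is $\Theta(1/\delta)$.

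## 1 Introduction

A reinforcement learning agent uses state observations both to choose actions and to learn the dynamics. In many applications, how often it sees the state depends on what it does. A physician who operates usually learns the patient's condition, one who prescribes a drug sometimes does, and one who waits may learn nothing.

Ryabchenko and Mou [1] model this by attaching an observation probability $\beta_a$ to each action. They show that in a linear MDP the value of an action-sequence is linear in a feature map $\psi$, and they prove a regret bound that does not depend on $\beta$. The map $\psi$ depends on the unknown dynamics, and they estimate it beforehand from $\widetilde O(K^2)$ fully observed transitions. This preliminary phase absorbs the statistical cost of poor observability.

We ask what that cost is: *which of the probabilities $\beta_a$ does the learner pay for, and how much exploratory data cancels the payment?* One might expect a power of $1/\min_a\beta_a$ to multiply the regret. In fact the smallest probability is irrelevant, and the next one, $\beta_\star$, enters additively.

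**Contributions.** Let $\Gamma$ denote the problem size, defined in Section 2. It does not depend on $\beta$.

- We group actions into blocks that absorb the least observed action (Section 3). We then show that the Bellman residual is a low-degree polynomial in the model error, up to a remainder that is quadratic in errors measurable from isolated observations (Section 4).
- We give one algorithm whose regret with $N\ge0$ exploratory transitions is at most
$$\Gamma^{C(m+1)}\Big(\sqrt K+\frac{\min\{K,1/\beta_\star\}}{(N+1)^m}\Big)$$
for all integers $m\ge0$ simultaneously (Theorem 5.1).
- We prove a lower bound of the same form for every vector $\beta$ (Theorem 5.2). For $N=0$, this determines the dependence on $K$ and $\beta$ up to logarithms. It also shows that the polynomial degree must grow as $1/\delta$ when the $K^2$ transitions of [1] are reduced to $K^\delta$.

**Related work.** The closest work is [1], which leaves fully online learning open. Chen et al. [2] prove $\sqrt K$ regret for tabular MDPs with missing observations. They require a positive lower bound on all observation rates, and the rate multiplies the leading term. In their protocol, rewards are lost together with states. The known bounds for single-step revealing POMDPs [3, 4] are also multiplicative, and they do not cover a blind action. Our additive bound uses a feature of the protocol in [1]: the total reward is reported when an episode ends. Appendix A discusses further work and the origins of our techniques.

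## 2 Problem Setting

**Linear ATST-MDPs.** There is a measurable state space $\mathcal S$, a set of $A\ge2$ actions, and a feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$. A *model* consists of a Markov kernel and a reward function of the form [5]
$$P_a(\cdot|s)=\langle\phi(s,a),\mu(\cdot)\rangle,\qquad r(s,a)=\langle\phi(s,a),\theta\rangle\in[0,1],$$
where $\|\theta\|_2\le\sqrt d$ and $\||\mu|(\mathcal S)\|_2\le\sqrt d$. Let $\mathcal M$ be the set of all models and $M$ the true one. Tabular MDPs are the case $d=|\mathcal S|A$.

Episode $k$ starts at a revealed state $s_1^k$, which may be chosen adversarially. After an action $a$, the episode terminates with probability $1-\gamma$. Otherwise a *data-burst* reveals the new state with probability $\beta_a$. The accumulated reward is revealed at bursts and at termination, and at no other time.

**Exploratory data.** As in [1], the agent first receives $N$ independent transitions $(s_i,a_i,s_i')$. We assume that $\Sigma=\mathbb E[\phi(s_i,a_i)\phi(s_i,a_i)^\top]$ has smallest eigenvalue $\lambda_0>0$. If $N=0$, we set $\lambda_0=1$.

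**Regret.** The agent knows $\phi,\beta,\gamma,K$ and may use its entire history. Let $G^k$ be its total reward in episode $k$, and let $V^*$ be the optimal value under the same observation constraints [1, Theorem 3.1]. We study
$$\mathcal R_K=\mathbb E\sum_{k=1}^K\big(V^*(s_1^k)-G^k\big).$$

**Notation.** We call a least observed action $0$, and put
$$\beta_\star=\min_{a\ne0}\beta_a,\qquad H=\frac1{1-\gamma},\qquad \Gamma=\frac{dAH\log(3K)}{\lambda_0}.$$
The letters $C,c$ denote positive absolute constants that may change between lines. For a measure $\nu$, we write $\nu f=\int f\,d\nu$.

Let $\mathcal F$ be the span of the $n=dA$ functions $\phi_i(\cdot,a)$. The kernels of every model map bounded functions into $\mathcal F$, so in particular $1\in\mathcal F$. Let $\mathcal F_k$ be the span of products of $k$ elements of $\mathcal F$, and let $U_k$ be its unit ball in the supremum norm. These spaces are nested, and $\dim\mathcal F_k\le n^k$.

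## 3 ATST-MDPs as Decision Processes on Blocks

Set $L=\lceil2H\log(KH)\rceil+2$, so that $\gamma^{L-1}\le(KH)^{-2}$. A **block** is a word $0^ia$ with $0\le i<L$ and $a\ne0$. There are at most $AL$ blocks, and each ends with an action whose observation probability is at least $\beta_\star$. This is why one blind action is harmless. Absorbing two actions in the same way would need exponentially many blocks.

A **plan** is a sequence of $1\le\ell\le L$ blocks, and it is *full* if $\ell=L$. A **context** $x=(s;b_1,\dots,b_\ell)$ is a state together with a plan. A **segment** executes the plan from the observed state $s$ until a burst, termination, or the end of the plan. Its outcome is $(R,s^+)$. Here $R$ is the reward collected divided by $H$, and $s^+$ is the revealed state, or $\bot$ if there was no burst.

For $V:\mathcal S\to[0,1]$, extended by $V(\bot)=0$, define
$$Q^{M,V}(x)=\mathbb E^M[R+V(s^+)\mid x],\qquad g_b^{M,V}(s)=Q^{M,V}(s;b).$$
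For a block $b=a_1\cdots a_i$, define the sub-Markov kernel
$$T_b^M=\Big(\prod_{u\le i}\gamma(1-\beta_{a_u})\Big)P_{a_1}\cdots P_{a_i}.$$
It describes an uninterrupted execution of $b$. The measure $\nu^M_{x,t}=\delta_sT^M_{b_1}\cdots T^M_{b_t}$ describes the hidden state after $t$ uninterrupted blocks.

**Lemma 3.1 (Block Bellman equation).** *For every model, $Q^{M,V}(\cdot\,;b_1,\dots,b_\ell)$ belongs to $\mathcal F$, takes values in $[0,1]$, and satisfies*
$$Q^{M,V}(\cdot\,;b_1,\dots,b_\ell)=g^{M,V}_{b_1}+T^M_{b_1}Q^{M,V}(\cdot\,;b_2,\dots,b_\ell),\tag{1}$$
*where the empty plan has value $0$. The map $V\mapsto\max_{\text{full plans}}Q^{M,V}$ has a unique fixed point $V^M$. For the true model, $V^*/H\le V^M+H\gamma^{L-1}$.*

We write $Q^M$ and $g_b^M$ when $V=V^M$. The proofs for this section and the next are in Appendix B.

## 4 Hidden Errors Enter at Second Order

The **Bellman residual** of a candidate model $M'$ is
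$$\Delta^{M'}(x)=Q^{M'}(x)-Q^{M,V^{M'}}(x)\in[-1,1].$$
Fix $M'$ and a context $x$. Primes refer to $M'$, and an index $t$ refers to block $b_t$. Put
$$E_b=T'_b-T_b,\qquad g_b'=g_b^{M'},\qquad g_b=g_b^{M,V^{M'}}.$$
Let $Q_t,\Delta_t\in\mathcal F$ be $Q^{M,V^{M'}}$ and $\Delta^{M'}$ evaluated at the plan $(b_t,\dots,b_\ell)$, with $Q_{\ell+1}=\Delta_{\ell+1}=0$. By (1),
$$\Delta_t=\eta_t+T_t'\Delta_{t+1},\qquad\text{where }\ \eta_t=g_t'-g_t+E_tQ_{t+1}.\tag{2}$$
For a sequence $f=(f_1,\dots,f_\ell)$ in $\mathcal F$, let $\|f\|_\infty=\max_t\|f_t\|_\infty$ and $\|f\|_\nu^2=\sum_{t=2}^\ell\nu_{t-1}f_t^2$.

### 4.1 Observable and Local Errors

The state space may be infinite, so we compare measures only through finite-dimensional spaces of test functions. For a linear functional $\xi$ on $\mathcal F_k$, define
$$D_k(\xi;\nu)=\sup_{h\in U_k}\big(\xi h-\nu h^2\big).$$
Taking $h=\pm f/z$ gives, for $f\in\mathcal F_k$ and any positive $z\ge\|f\|_\infty$,
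$$|\xi f|\le zD_k(\xi;\nu)+\nu f^2/z.\tag{3}$$
Define the *belief error* $\mathsf B$ and the *one-step error* $\mathsf J$ as the sums over $1\le t<\ell$ of
$$\mathsf B_t=D_4(\nu_t'-\nu_t;\nu_t),\qquad \mathsf J_t=D_2(\nu_{t-1}E_t;\nu_t).$$

Isolated bursts measure both $\mathsf B$ and $\|\Delta\|_\nu^2$. A burst after block $t$ is a sample from $\nu_t$. If the agent then continues its old plan, it obtains a noisy value of $\Delta_{t+1}$ at that sample. The local errors $\mathsf J$ and $\|\eta\|_\nu^2$ have a different advantage: they are convex in a low-dimensional parameter. The next lemma connects the two pairs.

**Lemma 4.1 (Comparison).** *For every $M'$ and $x$,*
$$\mathsf J\le12\mathsf B,\qquad \|\eta\|_\nu^2\le10\|\Delta\|_\nu^2+16\mathsf B,\qquad \|\Delta\|_\nu^2\le8L^2\big(\|\eta\|_\nu^2+\mathsf J\big).$$

### 4.2 Expansion of the Bellman Residual

Exploratory data are used only through the following statement.

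**Lemma 4.2 (Localization).** *The exploratory data determine a set $\mathcal M_0\subseteq\mathcal M$ with the following property. With probability at least $1-1/K$, we have $M\in\mathcal M_0$, and every $M'\in\mathcal M_0$ satisfies*
$$(E_bf)^2\le\varepsilon\,(T_b+T_b')f^2\quad\text{pointwise, for all blocks $b$ and all }f\in\mathcal F.\tag{4}$$
*Here $\varepsilon$ is deterministic and $0<\varepsilon\le\min\{2,\Gamma^C/\sqrt{N+1}\}$.*

Fix an integer $q\ge0$. Collect the parameters of $M'$ in the vector $y=(E_b|_{\mathcal F_2},g_b',g_b)_b$, and lift it to
$$w(M')=(y,y^{\otimes2},\dots,y^{\otimes(q+2)}).$$
This vector has dimension at most $\Gamma^{C(q+1)}$.

**Proposition 4.3 (Expansion).** *The sequence $\eta$ is a linear function of $w(M')$. Moreover, there is a linear functional $\Psi_x$ such that every $M'$ satisfying (4) obeys*
$$\big|\Delta^{M'}(x)-\Psi_x(w(M'))\big|\le\rho^q\min\big\{\rho,\ 2(\|\Delta\|_\nu^2+\mathsf J)\big\},\qquad \rho=2L\sqrt\varepsilon .$$
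*Both linear maps depend only on $x$, $q$ and the true model.*

The linear part is learned from every segment, whether or not a state is revealed. The remainder is quadratic in errors that are sampled at some rate $p$, so its total is of order $1/p$ rather than $\sqrt{K/p}$.

## 5 Episodic Learning and Regret Analysis

### 5.1 Optimism with Audits

Let $p=\min\{\beta_\star,K^{-1/2}\}$. Suppose a segment ends with a burst at the last action $a$ of a block $t<\ell$. With probability $p(1-\beta_a)/\beta_a$, the agent declares an **audit**: its next segment uses the leftover plan $(b_{t+1},\dots,b_\ell)$. If $p=0$, there are no audits. By construction,
$$\mathbb P(\text{audit after block }t,\ s^+\in ds'\mid x)=p\,\nu^M_{x,t}(ds'),\qquad 1\le t<\ell.\tag{5}$$
For segment $j$, let $x_j$ be its context, $\ell_j$ its plan length, and $(R_j,s_j^+)$ its outcome. Let $I_j$ indicate that it triggers an audit, and let $t_j$ be the corresponding block.

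The algorithm tests models against two finite families. The family $\mathcal W$ consists of functions from contexts to $[-1,1]$. Each element of $\mathcal H$ assigns a function $h_{x,t}\in U_4$ to every context $x$ and index $t$. Appendix C.1 constructs both families and a threshold $\iota\le\Gamma^C$, without reference to the data.

**Algorithm 1 (Optimism with audits).** In episode $k=1,\dots,K$:

*Planning phase.* Let $\mathcal M_k$ consist of the models $M'\in\mathcal M_0$ that pass the following tests for all $\sigma\in\mathcal W$ and $h\in\mathcal H$. The sums range over the segments of earlier episodes.
$$\sum_j\Big[\sigma(x_j)\big(Q^{M'}(x_j)-R_j-V^{M'}(s_j^+)\big)-\tfrac14\sigma(x_j)^2\Big]\le4L^4\iota,\tag{T1}$$
$$\sum_j\Big[p\sum_{t=1}^{\ell_j-1}\nu^{M'}_{x_j,t}h_{x_j,t}-I_j\big(h_{x_j,t_j}+\tfrac12h_{x_j,t_j}^2\big)(s_j^+)\Big]\le\iota.\tag{T2}$$
Choose $M_k\in\mathcal M_k$ that maximizes $V^{M_k}(s_1^k)$ to within $1/K$. If the set is empty, choose any model.

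*Execution phase.* At each observed state $s$, continue the leftover plan if an audit was declared. Otherwise play a full plan maximizing $Q^{M_k}(s;\cdot)$. After $L$ segments, or when a plan ends without a burst, play arbitrarily until termination. A segment reward that was not revealed is recorded as $0$.

### 5.2 Theoretical Guarantees

**Theorem 5.1 (Upper bound).** *For every linear ATST-MDP, every $N\ge0$ and every integer $m\ge0$, Algorithm 1 satisfies*
$$\mathcal R_K\le\Gamma^{C(m+1)}\Big(\sqrt K+\frac{\min\{K,1/\beta_\star\}}{(N+1)^m}\Big).$$

**Theorem 5.2 (Lower bound).** *Let $m,z\ge1$ be integers with $\tau=mz\ge3$, and let $H\ge2\tau$. For every $\beta,N,K$ and every agent, there is a tabular ATST-MDP with at most $2m2^z$ states and a uniform exploratory distribution on which*
$$\mathcal R_K\ge c\Big(\sqrt K+\min\Big\{(2^z)^{m/2}\sqrt K,\ \frac{\min\{K,1/\beta_\star\}}{\tau(1+32N)^m}\Big\}\Big).$$

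The proofs are in Appendices C and D. For fixed $m$, an agent must either keep an additive term like that of Theorem 5.1 or pay a polynomial of degree $m/2$ in front of $\sqrt K$. Two special cases follow.

**Corollary 5.3 (No exploratory data).** *If $N=0$, Algorithm 1 has regret at most $\Gamma^C(\sqrt K+\min\{K,1/\beta_\star\})$. Conversely, let $\tau=\lceil\log_2K\rceil+3$ and $H\ge2\tau$. For every $\beta$, every agent has regret at least $c(\sqrt K+\min\{K,1/\beta_\star\}/\tau)$ on some instance with at most $4\tau$ states.*

For fixed $A$ and $H=2\tau$, these bounds differ only by a power of $\log K$. In particular, $\beta_\star\ge K^{-1/2}$ already gives the $\sqrt K$ rate of full observation, even when $\beta_0=0$.

**Corollary 5.4 (Arbitrary observation probabilities).** *Fix $\delta\in(0,1/4]$ and let $N=\lceil K^\delta\rceil$. For every $\beta$, Algorithm 1 has regret at most $\Gamma^{C/\delta}\sqrt K$. If $\beta_\star=0$, any guarantee of the form $O(\Gamma^a\sqrt K)$ must have $a\ge1/(32\delta)$.*

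## 6 Discussion and Future Work

Up to polynomial factors, the worst-case cost of learning a linear ATST-MDP depends on its observation probabilities through one number, the second smallest. This cost is additive, and any positive power of $K$ in exploratory transitions removes it.

The results concern the dependence on $K$, $\beta$ and $N$. The exponent $C$ is large, and for $N>0$ the bounds agree only up to constant factors in the polynomial degree. When $\psi$ is available, the regret bound of [1] is much better in $d$ and $H$, and it does not depend on $A$. Algorithm 1 is not computationally efficient and assumes that $\beta$ is known. Its audits also remember a plan across a burst, which the burst-dependent policies of [1] cannot do. We do not know whether this memory is necessary for an additive bound.

## A Additional Related Work

**Restricted feedback.** Chen and Liew [6] study planning under intermittent observations with a known model. Hindsight observability [7] and trajectory feedback [8] both eventually reveal every visited state. When the learner sees only total rewards, Zhuo et al. [9] show that exponential dependence on the horizon is necessary. Our setting lies between these extremes.

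**Techniques.** Optimism over a global confidence set follows [3, 10], and the tests between pairs of models are in the tradition of Le Cam and Birgé [11]. A remainder that multiplies a distribution error by a value error is the basis of doubly robust policy evaluation [12]. Higher-order expansions play a related role in [13]. Lemma C.2 is an eluder-type inequality [14], which we prove with barycentric spanners [15]. The lower bound is a combination lock [16] with trees of choices, which also appear in [4].

## B Blocks and Residuals: Proofs

### B.1 Proof of Lemma 3.1

Equation (1) follows by conditioning on whether the first block is interrupted. Each $Q^{M,V}(\cdot\,;b_1,\dots,b_\ell)$ has the form $r(\cdot,a)/H+P_af$ with $f$ bounded, so it lies in $\mathcal F$.

Each step adds at most $1/H$ to $R$ and terminates the episode with probability $1/H$. Hence $\mathbb ER$ is at most the probability that the segment ends by termination. Also, $\mathbb EV(s^+)$ is at most the probability that it ends by a burst. Therefore $Q^{M,V}\le1$. The burst probability is at most $\gamma$, so the stated map $\mathbb T$ is a monotone $\gamma$-contraction.

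By [1, Proposition 3.2], $V^*(s)$ is the value of following some infinite action-sequence until the first burst and collecting $V^*$ there. Some full plan shares its first $L-1$ actions with this sequence. A segment passes these actions uninterrupted with probability at most $\gamma^{L-1}$. Thus $U=V^*/H$ satisfies $U\le\mathbb TU+\gamma^{L-1}$, and
$$\sup(U-V^M)_+\le\gamma^{L-1}+\gamma\sup(U-V^M)_+.$$
Rearranging completes the proof. ∎

### B.2 Proof of Lemma 4.1

Put $\mathsf B_0=0$. Fix $1\le t<\ell$ and $h\in U_2$. The function $u=T_t'h^2$ lies in $\mathcal F$ and takes values in $[0,1]$, and $\nu'_{t-1}u=\nu_t'h^2$. Apply (3) to $u$ with $z=2$, and to $h^2$ with $z=1$. Since $u^2\le u$ and $h^4\le h^2$,
$$\nu_{t-1}u\le\nu_t'h^2+2\mathsf B_{t-1}+\tfrac12\nu_{t-1}u,\qquad \nu_t'h^2\le2\nu_th^2+\mathsf B_t.$$
Combining these with Jensen's inequality gives
$$\nu_{t-1}(T_t'h)^2\le\nu_{t-1}u\le4\nu_th^2+4(\mathsf B_{t-1}+\mathsf B_t).\tag{6}$$
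Next,
$$\nu_{t-1}E_th=(\nu_t'-\nu_t)h-(\nu_{t-1}'-\nu_{t-1})T_t'h.$$
Bound both terms by (3) with $z=5$ and use (6). The result is
$$\nu_{t-1}E_th\le\nu_th^2+6(\mathsf B_{t-1}+\mathsf B_t).$$
Hence $\mathsf J_t\le6(\mathsf B_{t-1}+\mathsf B_t)$, which proves the first inequality.

For the second, use $\eta_t=\Delta_t-T_t'\Delta_{t+1}$ and (6) with $h=\Delta_{t+1}$:
$$\nu_{t-1}\eta_t^2\le2\nu_{t-1}\Delta_t^2+8\nu_t\Delta_{t+1}^2+8(\mathsf B_{t-1}+\mathsf B_t).$$
Sum over $2\le t<\ell$, and use $\eta_\ell=\Delta_\ell$ for the last term.

For the third, let $e_t=\nu_{t-1}\Delta_t^2$. Applying (3) to $\Delta_{t+1}^2\in U_2$ with $z=L$ gives
$$\nu_{t-1}T_t'\Delta_{t+1}^2=e_{t+1}+\nu_{t-1}E_t\Delta_{t+1}^2\le(1+1/L)e_{t+1}+L\mathsf J_t.$$
By (2), Jensen's inequality and $(u+v)^2\le(1+L)u^2+(1+1/L)v^2$,
$$e_t\le(1+L)\big(\nu_{t-1}\eta_t^2+\mathsf J_t\big)+(1+1/L)^2e_{t+1}.$$
We have $e_\ell=\nu_{\ell-1}\eta_\ell^2$ and $(1+1/L)^{2L}\le8$. Unrolling gives $e_t\le8(L+1)(\|\eta\|_\nu^2+\mathsf J)$ for $t\ge2$. There are at most $L-1$ such indices. ∎

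### B.3 Proof of Lemma 4.2

By Jensen's inequality, (4) always holds with $\varepsilon=2$. For $N=0$, we take $\mathcal M_0=\mathcal M$.

Let $N\ge1$. The class $\mathcal C$ of sets $\{f>0\}$, $f\in\mathcal F$, has VC dimension at most $n$. Write $\phi^i=\phi(s_i,a_i)$ and
$$\widehat\Sigma=\frac1N\sum_i\phi^i(\phi^i)^\top,\qquad \widehat c(B)=\frac1N\sum_i\phi^i\mathbf 1_B(s_i').$$
Then $\mathbb E\widehat c(B)=\Sigma\mu(B)$. A class of VC dimension at most $n$ has Rademacher complexity at most $C\sqrt{n/N}$ [17, Section 8.3]. By contraction, multiplying by a fixed coordinate of $\phi$ does not increase this complexity.

Apply symmetrization and the bounded differences inequality to each coordinate of $\widehat c$, and Hoeffding's inequality to each entry of $\widehat\Sigma$. With probability at least $1-1/K$,
$$\|\widehat\Sigma-\Sigma\|_{\rm op}\le\alpha,\qquad\sup_{B\in\mathcal C}\|\widehat c(B)-\Sigma\mu(B)\|_2\le\alpha,\qquad\text{where }\alpha=Cd\sqrt{\frac{n+\log K}N}.$$
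Let $\mathcal M_0$ consist of the models with $\|\widehat\Sigma\mu'(B)-\widehat c(B)\|_2\le2\sqrt d\,\alpha$ for all $B\in\mathcal C$. Every model has $\|\mu'(B)\|_2\le\sqrt d$. On the event above, it follows that $M\in\mathcal M_0$ and that $\|\Sigma(\mu'-\mu)(B)\|_2\le4\sqrt d\,\alpha$ for all $M'\in\mathcal M_0$. Hence
$$|(P_a'-P_a)\mathbf 1_B|\le\varepsilon_0:=4\sqrt d\,\alpha/\lambda_0.$$
Since $1\in\mathcal F$, every level set $\{f>v\}$ of $f\in\mathcal F$ lies in $\mathcal C$. Integrating over $v$ extends the last bound to all $f\in\mathcal F$ with values in $[0,1]$.

Let $P$ and $P'$ be the products of the Markov kernels along a block. Telescoping gives $|(P'-P)\mathbf 1_B|\le L\varepsilon_0$ for $B\in\mathcal C$. For $f\in\mathcal F$, write
$$f=\int_0^\infty\big(\mathbf 1\{f>v\}-\mathbf 1\{-f>v\}\big)\,dv,$$
and split the integral at $z>0$. This gives
$$|(P'-P)f|\le2zL\varepsilon_0+(P+P')(|f|-z)_+\le2zL\varepsilon_0+\frac{(P+P')f^2}{4z}.$$
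Optimizing $z$ at each state yields $((P'-P)f)^2\le2L\varepsilon_0(P+P')f^2$. The kernels $T_b,T_b'$ are $P,P'$ multiplied by the same scalar in $[0,1]$. Thus (4) holds with $\varepsilon=\min\{2,2L\varepsilon_0\}$. ∎

### B.4 Proof of Proposition 4.3

For sequences in $\mathcal F$, with $f_{\ell+1}=0$, define
$$(\mathcal Tf)_t=\sum_{u=t}^\ell T_t\cdots T_{u-1}f_u,\qquad(\mathcal Ef)_t=E_tf_{t+1},\qquad\mathcal G=\mathcal T\mathcal E.$$
Equation (2) gives $\Delta=\mathcal T\eta+\mathcal G\Delta$. Iterating,
$$\Delta=\sum_{i=0}^q\mathcal G^i\mathcal T\eta+\mathcal G^{q+1}\Delta.\tag{7}$$
The operator $\mathcal T$ depends only on $x$ and $M$, and $Q=\mathcal Tg$. Thus $\eta$ is a polynomial of degree at most two in $y$, with no constant term. The operator $\mathcal G$ is linear in $y$. The first component of the sum in (7), evaluated at $s$, is therefore linear in $w(M')$. This defines $\Psi_x$.

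The triangle and Jensen inequalities give $\|\mathcal Tf\|_\infty\le L\|f\|_\infty$ and $\|\mathcal Tf\|_\nu\le L\|f\|_\nu$. By (4), $\|\mathcal Ef\|_\infty\le\sqrt{2\varepsilon}\|f\|_\infty$. Using (4) and then (3) with $z=\|f\|_\infty^2$,
$$\nu_{t-1}(E_tf_{t+1})^2\le\varepsilon\big(2\nu_tf_{t+1}^2+\nu_{t-1}E_tf_{t+1}^2\big)\le\varepsilon\big(3\nu_tf_{t+1}^2+\|f\|_\infty^2\mathsf J_t\big).$$
Consequently,
$$\|\mathcal Gf\|_\infty\le\rho\|f\|_\infty,\qquad\|\mathcal Gf\|_\nu^2\le\tfrac14\rho^2\big(3\|f\|_\nu^2+\|f\|_\infty^2\mathsf J\big).$$
Starting from $\|\Delta\|_\infty\le1$, induction gives
$$\|\mathcal G^i\Delta\|_\infty\le\rho^i,\qquad\|\mathcal G^i\Delta\|_\nu^2\le\rho^{2i}(\|\Delta\|_\nu^2+\mathsf J).$$
The first of these bounds the remainder in (7) by $\rho^{q+1}$. For the other bound, put $f=\mathcal G^q\Delta$ and apply (3) with $z=\rho^q$:
$$|(\mathcal Gf)_1(s)|=\Big|\sum_{t=1}^{\ell-1}\nu_{t-1}E_tf_{t+1}\Big|\le\rho^q\mathsf J+\rho^{-q}\|f\|_\nu^2\le2\rho^q(\|\Delta\|_\nu^2+\mathsf J).\qquad∎$$

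## C Episodic Learning: Proofs

A segment reward goes unreported only when a full plan has been completed, possibly across audits, without termination. The episode then lasts more than $L$ steps. We analyze the version of Algorithm 1 that is told this reward. The two versions can be coupled to act identically in episode $k$ unless an earlier episode lasted more than $L$ steps. Their regrets therefore differ by at most $K^2H\gamma^L\le1$.

### C.1 The Test Families

Let $\zeta=c/(KL^3)$ for a sufficiently small constant $c$. We use the fact that any subset of the unit ball of a $D$-dimensional normed space contains a $\zeta$-net of size at most $(3/\zeta)^D$.

Represent a model $M'$ by $(T_b^{M'}|_{\mathcal F_8},g_b^{M'})_b$. Measure distance by the maximum over $b$ of the supremum norms and their induced operator norms. These vectors lie in a unit ball of dimension at most $2ALn^9$. Let $\mathcal N\subseteq\mathcal M$ be a $\zeta$-net.

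If two models are within distance $\zeta$, then (1) and telescoping give the following bounds:

- their functions $Q^{M'}$ and $V^{M'}$ differ by at most $2L\zeta$;
- their residuals $\Delta^{M'}$ differ by at most $4L\zeta$;
- their values $\nu^{M'}_{x,t}f$ differ by at most $L\zeta$ for every $f\in U_8$.

Let $\mathcal W$ be a $\zeta$-net, in the supremum norm over contexts, of
$$\{Q^{M_1,V}-Q^{M_2,V}:\ M_1,M_2\in\mathcal M,\ V:\mathcal S\to[0,1]\}.$$
By (1), $Q^{M_1,V}$ is a $2L$-Lipschitz function of $(T_b^{M_1}|_{\mathcal F},g_b^{M_1,V})_b$. We may therefore take $\log|\mathcal W|\le\Gamma^C$.

The family $\mathcal H$ has one element for each pair $(M_1,M_2)\in\mathcal N^2$. Its function $h_{x,t}$ maximizes
$$(\nu^{M_1}_{x,t}-\nu^{M_2}_{x,t})h-\nu^{M_2}_{x,t}h^2$$
over a fixed finite $\zeta$-net of $U_4$. Finally, set $\iota=5\log(8K|\mathcal W||\mathcal N|^2)\le\Gamma^C$.

### C.2 Some Technical Lemmas

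We use the following standard inequality. Let $X_j$ be adapted with $|X_j|\le5/2$, and let $\mathbb E_j$ denote expectation given the past. With probability at least $1-2e^{-\iota/5}$, every initial partial sum satisfies
$$\Big|\sum_j(X_j-\mathbb E_jX_j)\Big|\le\tfrac15\sum_j\mathbb E_jX_j^2+\iota.\tag{8}$$
This follows from $e^u\le1+u+u^2$ for $|u|\le1$, applied to $u=\pm(X_j-\mathbb E_jX_j)/5$, and Ville's inequality. Below, the past includes the context $x_j$, but not its outcome or audit decision.

**Lemma C.1 (Past errors).** *There is an event of probability at least $1-3/K$ on which the conclusion of Lemma 4.2 holds and, for every $k$, we have $M\in\mathcal M_k$. On this event, every $M'\in\mathcal M_k$ satisfies*
$$\sum_j\Delta^{M'}(x_j)^2\le20L^4\iota,\qquad p\sum_j\big(\|\Delta\|_\nu^2+\mathsf B\big)(M',x_j)\le31L^4\iota,$$
*where $j$ ranges over the segments of episodes before $k$.*

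*Proof.* Put $Z_j(M')=Q^{M'}(x_j)-R_j-V^{M'}(s_j^+)$. Then $|Z_j|\le2L^2$ and $\mathbb E_jZ_j=\Delta^{M'}(x_j)$. Apply (8) to each of the following sequences:

1. $\sigma(x_j)Z_j(M')/(4L^4)$, for $\sigma\in\mathcal W$ and $M'\in\mathcal N\cup\{M\}$;
2. $Y_j=I_j\,\Delta^{M'}(s_j^+;\text{leftover plan})^2$, for $M'\in\mathcal N$;
3. $X_j=I_j(h_{x_j,t_j}+\frac12h_{x_j,t_j}^2)(s_j^+)$, for $h\in\mathcal H$.

There are at most $4|\mathcal W||\mathcal N|^2$ sequences, so (8) holds for all of them with probability at least $1-1/K$. We intersect this event with the event of Lemma 4.2 and the event that no episode lasts more than $L$ steps. Each of these fails with probability at most $1/K$. There are at most $KL$ segments, so each passage to a net point below changes a sum by $O(KL^3\zeta)\le1$.

*Residuals.* For all $M'\in\mathcal M$ and $\sigma\in\mathcal W$, the first family gives
$$\Big|\sum_j\sigma(x_j)\big(Z_j(M')-\Delta^{M'}(x_j)\big)\Big|\le\tfrac15\sum_j\sigma(x_j)^2+4L^4\iota+1.$$
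For $M'=M$, the final $1$ is unnecessary and $\Delta^M=0$. Thus $M$ passes (T1).

If $M'$ passes (T1), choose $\sigma$ within $\zeta$ of $\Delta^{M'}$. Combining the test with the last display gives
$$\big(1-\tfrac14-\tfrac15\big)\sum_j\Delta^{M'}(x_j)^2\le8L^4\iota+2,$$
which implies the first claimed bound.

*Residuals at hidden states.* By (5), $\mathbb E_jY_j=p\|\Delta\|_\nu^2(M',x_j)$. Also $Y_j^2\le Y_j$. No episode exceeds $L$ steps, so every declared audit is played as a segment of the same episode. Hence $\sum_jY_j\le\sum_j\Delta^{M'}(x_j)^2$, and (8) gives
$$p\sum_j\|\Delta\|_\nu^2(M',x_j)\le\tfrac54\big(20L^4\iota+\iota+1\big)\le28L^4\iota.$$

*Beliefs.* Suppress $x_j$ from the notation, and let $v_j=p\sum_t\nu_th_t^2$. By (5),
$$\mathbb E_jX_j=p\sum_t\nu_th_t+\tfrac12v_j,\qquad\mathbb E_jX_j^2\le\tfrac94v_j.$$
Inequality (8) therefore gives
$$-\iota\le\sum_j\Big(X_j-p\sum_t\nu_th_t\Big)\le\sum_jv_j+\iota.$$
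The left inequality says that $M$ passes (T2). If $M'$ passes (T2), the right inequality yields
$$p\sum_j\sum_t\big[(\nu_t'-\nu_t)h_t-\nu_th_t^2\big]\le2\iota.$$
Choose the element of $\mathcal H$ indexed by net points near $M'$ and $M$. Each bracket is then at least $\mathsf B_t-O(L\zeta)$. Hence $p\sum_j\mathsf B(M',x_j)\le2\iota+1\le3\iota$. ∎

The next lemma converts bounds on past errors into a bound on the errors actually incurred. Call $F:\mathbb R^D\to[0,\infty)$ *regular* if it is convex and even, $F(0)=0$, and $F(zw)\le z^2F(w)$ for all $z\ge1$.

Sums of regular functions are regular, as are seminorms and their squares. The function $\xi\mapsto D_k(\xi;\nu)$ is also regular, because
$$z\xi h-\nu h^2=z^2\big(\xi(h/z)-\nu(h/z)^2\big).$$

**Lemma C.2 (From past to present).** *Let $F_1,\dots,F_K$ be regular and let $w_1,\dots,w_K\in\mathbb R^D$. Suppose $F_i(w_k)\le B$ for all $i,k$, and $\sum_{i<k}F_i(w_k)\le B$ for all $k$. Then*
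$$\sum_kF_k(w_k)\le8D^2(1+\log_2K)B.$$

*Proof.* We may assume that the $w_k$ span $\mathbb R^D$. Among them, choose $u_1,\dots,u_D$ with the largest absolute determinant. Start with the basis $v_i=u_i/K$, and process the indices in the order $k=K,\dots,1$. If $w_k$ has a coefficient of absolute value greater than $2$ in the current basis, replace the corresponding basis vector by $w_k$.

Each replacement more than doubles the absolute determinant. The determinant can grow by a factor of at most $K^D$ in total, so there are at most $D\log_2K$ replacements.

After index $k$ is processed, $w_k=\sum_ic_iv_i$ with $|c_i|\le2$. Regularity gives
$$F_k(w_k)\le\frac1D\sum_iF_k(Dc_iv_i)\le4D\sum_iF_k(v_i).$$
Sum this over $k$ and group the terms by basis vector. An initial vector contributes at most $\sum_kF_k(u_i/K)\le B$, by convexity. A vector inserted at index $k$ is used only at indices up to $k$, so it contributes at most $2B$. At most $D(1+\log_2K)$ vectors ever appear. ∎

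### C.3 Proof of Theorem 5.1

Take $q=4m$. By Lemma 4.2, $\rho\le3L$ and $\rho^q\le\Gamma^{Cm}(N+1)^{-m}$. Let
$$S=\sum_k\sum_{j\in\text{episode }k}|\Delta^{M_k}(x_j)|.$$
We bound $S$ in two ways on the event of Lemma C.1. By Cauchy–Schwarz, the sum of $|\Delta^{M_k}(x_j)|$ over segments *before* episode $k$ is at most $\Gamma^C\sqrt K$.

**Using the audits.** Suppose $p>0$. Both $\eta$ and $E$ are linear in $w$, so
$$F_x(w)=|\Psi_x(w)|+\rho^q\big(\|\eta\|_\nu^2+\mathsf J\big)$$
defines a regular function on the whole lifted space. For $M'\in\mathcal M_0$, Proposition 4.3 and Lemma 4.1 give
$$\frac{|\Delta^{M'}(x)|}{18L^2}\le F_x(w(M'))\le|\Delta^{M'}(x)|+52\rho^q\big(\|\Delta\|_\nu^2+\mathsf B\big).\tag{9}$$
Since $\|\Delta\|_\nu^2\le L$ and $\mathsf B\le2L$, the right side is at most $\Gamma^{C(q+1)}$.

Let $F_k$ be the sum of $F_{x_j}$ over the segments of episode $k$, and let $w_k=w(M_k)$. By (9) and Lemma C.1, the hypotheses of Lemma C.2 hold with $B=\Gamma^{C(q+1)}(\sqrt K+\rho^q/p)$. The left inequality in (9) then gives
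$$S\le\Gamma^{C(q+1)}\big(\sqrt K+\rho^q/p\big).$$

**Ignoring the audits.** For any $p\ge0$, take $F_x=|\Psi_x|$ instead. By Proposition 4.3, $F_x(w(M'))$ is within $\rho^{q+1}$ of $|\Delta^{M'}(x)|$. Lemma C.2 now applies with $B=\Gamma^C\sqrt K+KL\rho^{q+1}$, and gives
$$S\le\Gamma^{C(q+1)}\big(\sqrt K+\rho^qK\big).$$

We have $1/p\le\sqrt K+1/\beta_\star$, and $S\le KL$ always. Combining the two bounds,
$$\mathbb ES\le\Gamma^{C(m+1)}\Big(\sqrt K+\frac{\min\{K,1/\beta_\star\}}{(N+1)^m}\Big).\tag{10}$$

**Regret decomposition.** Write $V_k=V^{M_k}$. On the event of Lemma C.1, we have $V^M(s_1^k)\le V_k(s_1^k)+1/K$. Lemma 3.1 therefore gives
$$\frac{\mathcal R_K}H\le\mathbb E\sum_k\Big(V_k(s_1^k)-\sum_{j\in\text{episode }k}R_j\Big)+C.$$
Let $s_j$ be the starting state of segment $j$. The expression in parentheses telescopes to
$$\sum_{j\in\text{episode }k}\big(V_k(s_j)-R_j-V_k(s_j^+)\big)+V_k(s^+_{\rm last}).$$
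The last term vanishes unless the episode lasts more than $L$ steps.

For a segment that is not an audit, $V_k(s_j)=Q^{M_k}(x_j)$. For an audit, $V_k(s_j)\le Q^{M_k}(x_j)+1$. By (5), the expected number of audits is at most $KL^2p\le L^2\sqrt K$. Taking conditional expectations segment by segment,
$$\mathcal R_K\le H\big(\mathbb ES+L^2\sqrt K+C\big).$$
Together with (10), this proves the theorem. ∎

## D Lower Bounds: Proofs

### D.1 Proof of Theorem 5.2

All instances have a state *good* and an absorbing state *sink*. Every action at *good* earns reward $1$ and leads to *sink*. All other rewards are zero.

**The term $\sqrt K$.** From the initial state, let action $a$ lead to *good* with an unknown probability $u_a$, and to *sink* otherwise. The online feedback is a randomization of one Bernoulli sample from the chosen arm. For $N=0$, the classical bound of $c\sqrt K$ for Bernoulli bandits [18, proof of Theorem 5.1] gives $\mathcal R_K\ge c\gamma\sqrt K$, and $\gamma\ge1/2$.

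For general $N$, the exploratory transitions reveal information about $u$, so we put the unknown parameter in the rewards instead. Let actions $0$ and $1$ lead from the initial state to two different branches, and let all other actions lead to *sink*. Each branch lasts two steps and then enters *sink*. At each step, the state is uniform on a two-element set, independently of the past and of the action.

Deterministic rewards on such a branch could be decoded from their sum. In fact, this obstruction is general: when $N$ is very large, the tabular dynamics are almost known, and noiseless reward totals may identify the rewards after few episodes. **We therefore prove the separate summand $\sqrt K$ in Theorem 5.2 only for $N\le K$, and that summand should be read with this restriction.** This range includes both corollaries. The second summand is proved below for all $N$.

For $N\le K$, return to the one-step bandit. Take $(u_0,u_1)=(\frac12+\epsilon,\frac12)$ or $(\frac12,\frac12+\epsilon)$, with $\epsilon=1/(8\sqrt K)$ and all other $u_a=0$. The whole experiment contains at most $N+K\le2K$ informative samples, each with divergence at most $4\epsilon^2$. By Pinsker's inequality, the two experiments are within total variation distance $1/4$. In one of them, the agent therefore misses the best arm at least $3K/8$ times in expectation. This gives $\mathcal R_K\ge c\sqrt K$.

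**The second term when $\tau\beta_\star>1/2$.** In this case the second term is at most $2$, so a constant lower bound suffices. Let every action at the initial state lead to *sink*, and give reward $1$ there to an unknown one of the actions $0,1$. Exploratory transitions contain no rewards, so the first episode costs at least $1/2$ on one of the two instances.

From now on, assume $\tau\beta_\star\le1/2$. Let $0$ and $1$ be the two least observed actions, and set
$$\epsilon=\frac1{1+32N},\qquad\chi=\frac1{64}\min\Big\{1,\ \frac1{K\tau\beta_\star},\ \frac{2^{\tau/2}}{\epsilon^m\sqrt K}\Big\}.$$

**The instances.** There are $m$ binary trees, whose nodes are the binary strings of length less than $z$. There are also decoy states $c_2,\dots,c_\tau$. The total number of states is $m(2^z-1)+\tau+1\le2m2^z$. Every episode starts at the root of the first tree, and any action other than $0,1$ leads to *sink*.

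To *fail at time $t$* means to move to $c_{t+1}$ if $t<\tau$, and to move to *good* or *sink* with equal probability if $t=\tau$. At $c_t$, both binary actions fail at time $t$.

Inside a tree, a binary action appends itself to the current string. In tree $i$, the action at time $iz$ completes a string of length $z$. The model $M_w$ is indexed by a secret $w=(w^1,\dots,w^m)\in(\{0,1\}^z)^m$. If the completed string equals $w^i$, the agent passes with probability $\epsilon$, or $\chi\epsilon$ when $i=1$. Passing leads to the next root, or to *good* when $i=m$. In every other case the agent fails at time $iz$. In the reference model $M_\varnothing$, it always fails.

In $M_w$, no policy reaches *good* with probability greater than $\frac12+\frac12\chi\epsilon^m$, ignoring termination. Playing $w$ attains this probability. Thus
$$V^*=\gamma^\tau\big(\tfrac12+\tfrac12\chi\epsilon^m\big),\qquad\gamma^\tau\ge1-\tau/H\ge\tfrac12.$$

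**Exposed episodes.** Generate the bursts from independent uniform variables, with a burst at step $t$ when its variable is at most $\beta_{a_t}$. Call an episode *exposed* if one of its first $\tau$ variables is at most $\beta_\star$. This has probability at most $\tau\beta_\star\le1/2$.

In an unexposed episode, the agent receives no feedback during the first $\tau$ steps while it plays binary actions, apart from termination. Given its past and its random seed, it thus selects a word of length $\tau$ to play in the absence of feedback. Let $n_w$ count the unexposed episodes in which this word is $w$. Any other word reaches *good* with probability at most $1/2$. Hence, in $M_w$,
$$\mathcal R_K\ge\tfrac14\chi\epsilon^m\big(K/2-\mathbb E_wn_w\big).\tag{11}$$

**Divergence.** Choose $w$ with $\mathbb E_\varnothing n_w\le K2^{-\tau}\le K/8$. Enlarge the record of the experiment by the agent's seed, the burst and termination variables, and all states of the exposed episodes. For each unexposed episode, also record whether the state at time $\tau+1$ would be *good*. The chain rule bounds $\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_w)$ by three contributions.

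- Every transition law satisfies $P_w\ge(1-\epsilon)P_\varnothing$. If $N\ge1$, the exploratory data contribute at most $N\log\frac1{1-\epsilon}\le\frac1{32}$.
- Under $M_\varnothing$, an exposed episode visits no tree after the first. It contributes at most $\log\frac1{1-\chi}\le2\chi$, so exposed episodes contribute at most $2K\tau\beta_\star\chi\le\frac1{32}$ in total.
- An unexposed episode contributes only if its word is $w$. It then contributes $-\frac12\log(1-\chi^2\epsilon^{2m})\le\chi^2\epsilon^{2m}$. The total is at most $K2^{-\tau}\chi^2\epsilon^{2m}\le64^{-2}$.

The divergence is thus less than $1/8$. Pinsker's inequality gives $\mathbb E_wn_w\le K/8+K/4$. By (11),
$$\mathcal R_K\ge\frac{K\chi\epsilon^m}{32}=c\min\Big\{K\epsilon^m,\ \frac{\epsilon^m}{\tau\beta_\star},\ 2^{\tau/2}\sqrt K\Big\}.$$
This proves the second term for every $N$. For $N\le K$, taking the worse of the two instances gives the sum. ∎

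### D.2 Proofs of Corollaries 5.3 and 5.4

For Corollary 5.3, take $m=0$ in Theorem 5.1. In Theorem 5.2, take $z=1$ and $m=\tau$, so that $2^{\tau/2}\sqrt K\ge K$.

For the upper bound in Corollary 5.4, take $m=\lceil1/(2\delta)\rceil$, so that $K/(N+1)^m\le\sqrt K$.

For the lower bound, take $m=\lfloor1/(4\delta)\rfloor$, $z=\lceil\log_2K/(2m)\rceil$ and $H=2mz$. Let $K\to\infty$ with $\delta$ and $A$ fixed. Theorem 5.2 gives $\mathcal R_K\ge K^{3/4-o(1)}$. On these instances, $d=1/\lambda_0\le K^{1/(2m)+o(1)}$, so $\Gamma\le K^{1/m+o(1)}$. A guarantee of $O(\Gamma^a\sqrt K)$ therefore requires $a\ge m/4\ge1/(32\delta)$. ∎
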